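# One Bit per Variable: Stateless Distributed Algorithms for Positive Integer Programs with Large Capacities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Awerbuch and Khandekar showed that agents who remember only their own variables, and see only the loads of their own constraints, can approximate packing and covering *linear* programs in polylogarithmically many rounds. Their agents adjust real numbers by small factors. We show that fast convergence is still possible when each agent holds nothing but an indivisible decision.

Let $N$ bound the dimensions, the objective coefficients and $1/\epsilon$, and let $L=\ln N$. Consider a 0/1 program with packing and covering constraints and a feasible relaxation. Suppose each right-hand side is at least $B$ times every entry of its row, for a suitable $B=O(L^3/\epsilon^2)$. We give a synchronous randomized algorithm in which an agent's entire state is its 0/1 variable. From any start, with high probability, in every round after the first $O(L^4/\epsilon^5)$ the constraints hold within a factor $1\pm\epsilon$ and the objective is at least the fractional optimum minus $\epsilon$. Eventually the variables stop changing. Pure packing programs are approximated with no violation, and for these we prove that one-bit algorithms that come to rest need $B=\Omega(L/\epsilon^2)$.

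We also route unit requests on unspecified paths of at most $D$ arcs, with capacities at least $\mathrm{poly}(L/\epsilon)$. An agent's entire state is now a single path. After $D\cdot\mathrm{poly}(L/\epsilon)$ rounds, the expected throughput is $(1-O(\epsilon))\mathrm{OPT}$ and the expected total overload is $O(\epsilon)\mathrm{OPT}$.

**Keywords:** stateless algorithms, integer programming, self-stabilization, unsplittable flow

## 1. INTRODUCTION

Many distributed decisions are indivisible. A connection is admitted or refused, a server is on or off, and a request follows one route. The usual approach is to solve a linear relaxation and then round it. This requires a hidden fractional solution and a moment at which to round.

Awerbuch and Khandekar [4] asked for *stateless* algorithms, which keep nothing except the current solution and therefore recover from arbitrary faults. They found such algorithms for the relaxations, and identified multiplicative updates as the source of their speed. A variable that starts tiny and grows geometrically lets its agent test the system without overloading it. A 0/1 variable cannot be used in this way.

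We show that the loads can do this job instead. If agents withdraw slowly, loads fall slowly, and a falling load can regulate a competing population of unknown size.

### 1.1 The model

**Distributed 0/1 programs.** We consider

$$\max\{c\cdot x \mid A_ix\le 1\ (i\in\mathcal P),\ \ A_ix\ge 1\ (i\in\mathcal C),\ \ x\in\{0,1\}^n\}.\tag{1}$$

The matrix $A$ is non-negative and has $m$ rows, divided into packing rows $\mathcal P$ and covering rows $\mathcal C$. The entries of $c$ may have either sign. The program has *capacity* $B$ if all $A_{ij}\le 1/B$. We write OPT for the optimum over $x\in[0,1]^n$.

As in [19, 4], agent $j$ controls $x_j$. It knows $c_j$, column $j$, and common bounds on the size of the instance. In each round it reads the *load* $z_i=A_ix$ of every row with $A_{ij}>0$.

**Distributed routing.** There are $m$ resources with integer capacities $u_i$, and $n$ agents. Agent $k$ has a non-empty family $S_k$ of *options*, each a non-empty set of at most $D$ resources. It holds one option or is idle. Let $X$ be the number of agents that hold an option, and let $z_i$ be the number that use resource $i$.

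The *overload* is $\mathrm{Ov}=\sum_i(z_i-u_i)^+$ and the *throughput* is $X-\mathrm{Ov}$. If each resource rejects its surplus users arbitrarily, at least this many agents are served. Here OPT is the value of the best fractional assignment, in which each agent receives at most one unit. Thus $X-\mathrm{Ov}\le\mathrm{OPT}$ and $\mathrm{OPT}\ge1$.

The family $S_k$ may be given implicitly by a *choice circuit*. This is an acyclic circuit whose inputs are resources and whose gates are labelled *all* or *one-of*. Start at the output, follow every child of an all gate and one child of a one-of gate, and list the inputs reached, with repetitions. We require that every list so obtained contains an option, and that every option arises as a list without repetitions. The *depth* of the circuit is the largest number of one-of gates on a path. An agent reads the loads of the resources in its circuit.

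An explicit family has depth 1. The paths with at most $D$ arcs between two vertices of a simple digraph have a circuit of polynomial size and depth at most $\lceil\log_2D\rceil$. To build it, let $[v,w,1]$ be the arc $vw$. For $d\ge2$, let $[v,w,d]$ be a one-of gate whose children are $[v,w,\lceil d/2\rceil]$ and

$$\textit{all}\big([v,v',\lceil d/2\rceil],\,[v',w,\lfloor d/2\rfloor]\big),\qquad v'\notin\{v,w\}.$$

Gates that correspond to no walk are omitted.

**Stateless algorithms.** Rounds are synchronous. In each round every agent chooses its next decision using its own data, its current decision, the loads it reads, and fresh private coins. There are no identifiers, counters or messages, and constraints store nothing. An algorithm is thus a time-homogeneous Markov chain on integral assignments. A state is *frozen* if the chain cannot leave it.

### 1.2 Existing work

| Stateless | Integral | Problem | Rounds |
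|---|---|---|---|
| no | no | packing, covering and mixed LPs [16, 22] | $\mathrm{poly}(L/\epsilon)$ |
| no | yes | LP followed by rounding, capacity $\Omega(L/\epsilon^2)$ [20, 15] | $\mathrm{poly}(L/\epsilon)$ |
| no | no | flows on unspecified paths [5, 3] | $D\cdot\mathrm{poly}(L/\epsilon)$ |
| yes | no | packing and covering LPs [4] | $\tilde O(L^4/\epsilon^5)$ |
| yes | no | packing LPs, synchronous [2] | $\tilde O(L^2/\epsilon^3)$ |
| yes | yes | program (1), capacity $\Omega(L^3/\epsilon^2)$ [Theorem 2.1] | $O(L^4/\epsilon^5)$ |
| yes | yes | unit requests on unspecified paths, capacity $\mathrm{poly}(L/\epsilon)$, in expectation [Theorem 2.2] | $D\cdot\mathrm{poly}(L/\epsilon)$ |

**Figure 1: Approximation schemes. Here $L$ is logarithmic in the dimensions, the range of the coefficients and $1/\epsilon$.**

**Stateful algorithms.** Positive LPs have polylogarithmic parallel and distributed approximation schemes [16, 22, 15]. Randomized rounding [20] makes their solutions integral when capacities are logarithmic. The flow algorithms of [5, 3] are fractional, and they need either an initialization or the global maximum congestion.

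**Stateless algorithms.** The closest work is [4]. From it we take the information model, steep prices, a band in which agents do not move, and a convex potential. That algorithm was later accelerated [2] and adapted to mixed constraints [17] and fair allocation [18]. All of these methods update fractional variables multiplicatively. Self-stabilizing algorithms with very few states have been studied for maximal independent sets [13].

**Dynamics in games.** Fast concurrent protocols for indivisible agents are known for parallel links [9, 6] and, through imitation of other agents, for symmetric congestion games [1]. For divisible traffic, [10] samples paths in proportion to their current flow. Our switching probabilities resemble logit response [7], whose convergence time has been bounded for one-at-a-time updates in restricted congestion games [21, 14].

To our knowledge, no earlier algorithm approximates general packing programs of large capacity in polylogarithmically many rounds while storing only the integral solution.

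## 2. OUR RESULTS AND TECHNIQUES

**Conventions.** Fix $0<\epsilon\le1/20$. All agents know an integer $N\ge\max\{n,m,1/\epsilon,100\}$, and $L=\ln N$. We write $c^+=\max\{c,0\}$ and $c^-=\max\{-c,0\}$.

**Main results.** The algorithm for (1) appears in Figure 2.

> From any $x\in\{0,1\}^n$, agent $j$ does the following in every round.
>
> 1. For each of its rows, put $s_i=(1+z_i)/2$. Put $y_i=(s_ie^{-\gamma})^{\mu}$ if $i\in\mathcal P$, and $y_i=(s_ie^{\gamma})^{-\mu}$ if $i\in\mathcal C$.
> 2. Put $a_j=\frac1N+c_j^-+\sum_{i\in\mathcal P}A_{ij}y_i$, $\ b_j=\frac1N+c_j^++\sum_{i\in\mathcal C}A_{ij}y_i$, and $r_j=\ln(b_j/a_j)$.
> 3. If $x_j=0$ and $r_j\ge\alpha$, switch on with probability $\beta\min\{1,e^{\lambda(r_j-2\alpha)}\}$.
> 4. If $x_j=1$ and $r_j\le-\alpha$, switch off with probability $\beta$.

**Figure 2: The one-bit algorithm. Its parameters are set in Section 3.**

**THEOREM 2.1.** *There are $B=O(L^3/\epsilon^2)$ and $T=O(L^4/\epsilon^5)$ with the following property. Suppose that (1) has capacity $B$, its relaxation is feasible, and all $|c_j|\le N$. From any start, with probability at least $1-1/N$, the algorithm in Figure 2 satisfies*

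$$A_ix\le1+\epsilon\ \ (i\in\mathcal P),\qquad A_ix\ge1-\epsilon\ \ (i\in\mathcal C),\qquad c\cdot x\ge \mathrm{OPT}-\epsilon\tag{2}$$

*simultaneously in all rounds $t\ge T$. With probability 1 it reaches a frozen state, and every frozen state satisfies (2).*

For a pure packing program of capacity $2B$ with $1\le c_j\le N$, run the algorithm on $(1+\epsilon)A$. Then (2) gives *exact* feasibility and a value of at least $\mathrm{OPT}/(1+\epsilon)-\epsilon\ge(1-2\epsilon)\mathrm{OPT}$.

A variable with range $\{0,\dots,k\}$ can be treated as $k$ bits, all counted in $n$. These bits are interchangeable, so the value of the variable is still its agent's whole state.

The routing algorithm appears in Figure 3.

> From any assignment, agent $k$ keeps its decision with probability $1-\beta$ in every round. Otherwise it *revises*, as follows.
>
> 1. Put $y_i=p_i(z_i)$, and compute the smoothed cost $C_k(y)$ of its circuit (Lemma 4.1).
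> 2. Release the current option, if there is one.
> 3. With probability $\min\{1,((1-6\epsilon)/C_k(y))^\lambda\}$, adopt an option sampled as in Lemma 4.1. Otherwise stay idle.

**Figure 3: The routing algorithm. Its prices $p_i$ and parameters are set in Section 4.**

**THEOREM 2.2.** *Suppose the choice circuits have depth at most $H\ge1$, and that $N$ also bounds $D$, $H$ and the fan-in of the one-of gates. There are $B=O(H^2L^3/\epsilon^2)$ and $T=O(DH^2L^3/\epsilon^4)$ with the following property. If all $u_i\ge B$, then from any start, in each round $t\ge T$, the algorithm in Figure 3 satisfies*

$$\mathbb E[X-\mathrm{Ov}]\ge(1-13\epsilon)\,\mathrm{OPT},\qquad \mathbb E[\mathrm{Ov}]\le13\epsilon\,\mathrm{OPT}.$$

The last question of [4] is whether stateless algorithms can handle flows on unspecified paths without an agent for each path. Theorem 2.2 does so for unit requests and large capacities, and the flow is unsplittable. Its dependence on $D$ is nearly linear, as for the stateful fractional algorithm of [5].

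Our last result explains three restrictions in Theorem 2.1. A *one-bit rule* is any stateless algorithm for (1) in the sense of Section 1.1. It may depend on $N$, $B$ and $\epsilon$.

**THEOREM 2.3.** *Fix a one-bit rule and a positive integer $B\le N/2$. Consider instances with at most $N$ agents and the single constraint $\sum_jx_j\le B$ (packing) or $\sum_jx_j\ge B$ (covering).*

*(a) Suppose that on every packing instance, the first round from $x=0$ preserves feasibility with probability at least $1/2$. Then on some instance with $\mathrm{OPT}=1$, the expected time to leave $x=0$ is at least $N/(B+1)$.*

*(b) Suppose that every packing instance with values in $[1,N]$ has a frozen state, and that all its frozen states are feasible with value at least $(1-\epsilon)\mathrm{OPT}$. Then $B=\Omega(L/\epsilon^2)$.*

*(c) Suppose that every feasible covering instance with costs in $[0,N]$ has a frozen state, and that all its frozen states are exactly feasible. Then on some instance with positive optimum, a frozen state costs at least $N^{1/3}$ times the optimum.*

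**Intuition.** An agent that finds switching on attractive cannot tell whether it is alone or one of $N$. If it is alone, it should switch with probability $1/\mathrm{polylog}\,N$. In a crowd it should switch with probability nearer to $1/N$. Step 3 of Figure 2 covers this range of probabilities while the benefit-to-cost ratio changes only by a factor $e^\alpha$.

Such a steep response could be unstable. However, an agent becomes more eager only when some load *falls*, and loads fall slowly. If a crowd is arriving at a row at some rate now, it has therefore been arriving at nearly that rate for many rounds. Those earlier arrivals are still part of the row's load. So after a short initial period, the arrivals in one round are a small fraction of the load plus the capacity, however large the crowd is. The algorithm of [4] imposes a speed limit of this kind, whereas here it follows from the dynamics.

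**Amortizing the crowds.** That argument fails for routing, because a rising price on one path sends agents to another. Theorem 2.2 allows sudden overloads and charges them to a second potential, the agents' total smoothed surplus. This potential drops when agents choose resources whose prices then jump, and it recovers only as fast as prices fall. The accounting is related to the potential argument for exponential weights [12]. Both proofs measure progress by the duality gap of Frank and Wolfe [11].

**Organization.** Sections 3, 4 and 5 prove the three theorems in order. Section 6 lists open questions.

## 3. PROOF OF THEOREM 2.1

Set

$$\gamma=\frac\epsilon8,\quad\alpha=\frac\epsilon{160},\quad\mu=\frac{48L}\epsilon,\quad\lambda=\frac L\alpha,\quad\tau=\Big\lceil\frac{100\mu}\alpha\Big\rceil,\quad\zeta=\frac1{100\mu\lambda},\quad\beta=\frac\zeta{2\tau},$$

$$B=\frac{26L}\zeta,\qquad T=\tau+\Big\lceil\frac{28\mu}\beta\Big\rceil,\qquad T'=T+N^{20}.$$

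Then $\mu\gamma=6L$, $\tau\zeta\le1/4$, $\beta\ge N^{-12}$ and $T'\le N^{21}$. Round $t$ takes $x(t)$ to $x(t+1)$.

### 3.1 Preliminaries

**FACT 3.1.** *Let $S$ be the sum of a finite adapted sequence of $[0,1]$-valued random variables, and let $M$ be the sum of their conditional means. For $\Lambda>0$, each of the events $S>2M+\Lambda$ and $S<M/2-\Lambda$ has probability at most $e^{-\Lambda}$.*

PROOF. On $[0,1]$ we have $e^v\le1+(e-1)v$ and $e^{-v}\le1-(1-1/e)v$. Hence $\exp(S-(e-1)M)$ and $\exp((1-1/e)M-S)$ have mean at most 1. Apply Markov's inequality. □

Let $h(r)$ be the probability in step 3 of Figure 2, with $h(r)=0$ for $r<\alpha$. We run the algorithm with independent uniform variables $\xi_{j,t}\in[0,1]$. Agent $j$ switches in round $t$ when $\xi_{j,t}$ is below its switching probability. In particular, it switches only if $\xi_{j,t}\le\beta$.

The *weight* of agent $j$ in row $i$ is $A_{ij}$. Let $J_i(t)$ be the weight that switches on in round $t$. Its conditional mean is

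$$I_i(t)=\sum_{j:\,x_j(t)=0}A_{ij}\,h(r_j(t)).$$

Call a round *calm* if every $y_i$ changes by a factor between $e^{-\alpha/4}$ and $e^{\alpha/4}$.

**LEMMA 3.2 (SPEED LIMIT).** *From any start, with probability at least $1-N^{-3}$, every round $t$ with $\tau\le t<T'$ is calm.*

PROOF. Apply Fact 3.1 to weights multiplied by $B$, with $\Lambda=26L$, so that $\Lambda/B=\zeta$. For each row $i$ and each $t<T'$, each of the following statements fails with probability at most $N^{-26}$.

1. The agents that are on at time $t$, and have $\xi_{j,t'}\le\beta$ for some $t'\in[t,t+\tau)$, have weight at most $2\beta\tau z_i(t)+\zeta=\zeta(1+z_i(t))$.
2. If $t\ge\tau$, then $\sum_{t'=t-\tau}^{t-1}J_i(t')\ge\frac12\sum_{t'=t-\tau}^{t-1}I_i(t')-\zeta$.
3. $J_i(t)\le2I_i(t)+\zeta$.

There are at most $3mT'\le N^{23}$ statements. Assume that all of them hold, and fix $t\in[\tau,T')$.

*Eagerness grows slowly.* Let $t-\tau\le t'<t$. By statement 1, $s_i(t)\ge(1-\zeta)s_i(t')$, so $s_i(t')\le e^{2\zeta}s_i(t)$ for every row. Packing prices increase with $s_i$ and covering prices decrease with it. Therefore

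$$a_j(t')\le e^{2\zeta\mu}a_j(t),\qquad b_j(t')\ge e^{-2\zeta\mu}b_j(t),$$

and $r_j(t')\ge r_j(t)-0.04/\lambda$. The cutoff of $h$ at $\alpha$ changes its value by at most $\beta e^{-\lambda\alpha}=\beta/N$. Hence

$$h(r_j(t))\le2h(r_j(t'))+2\beta/N.\tag{3}$$

*Past arrivals were few.* Fix a row $i$ and put $Z=1+z_i(t)$. For each $t'$ as above, $1+z_i(t')\le2Z$. By statement 1, weight at most $2\zeta Z$ switches off in round $t'$. Conservation of load gives

$$\sum_{t'=t-\tau}^{t-1}J_i(t')\le z_i(t)+2\tau\zeta Z\le2Z.$$

By statement 2, the corresponding sum of the $I_i(t')$ is at most $5Z$. So some $t'$ in this window has $I_i(t')\le5Z/\tau$.

*Present arrivals are few.* Split the agents counted in $I_i(t)$ according to their state at this time $t'$. Use (3) for those that were off, and $h\le\beta$ for those that were on. Since $\sum_jA_{ij}\le N$,

$$I_i(t)\le2I_i(t')+2\beta+\beta z_i(t')\le 10Z/\tau+4\beta Z\le11Z/\tau.$$

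Statement 3 now gives $J_i(t)\le23Z/\tau$. Together with statement 1, this shows that

$$-2\zeta\le\ln\frac{s_i(t+1)}{s_i(t)}\le\frac{23}\tau.$$

Both $2\zeta\mu$ and $23\mu/\tau$ are at most $\alpha/4$, so the round is calm. □

### 3.2 The potential

Put $\phi_i=2s_iy_i/(\mu+1)$ for $i\in\mathcal P$, and $\phi_i=2s_iy_i/(\mu-1)$ for $i\in\mathcal C$. Define

$$G(x)=\mathrm{OPT}-c\cdot x+\sum_i\phi_i.$$

This is a convex function on $[0,1]^n$, and $\partial G/\partial x_j=a_j-b_j$. Since $|\mathrm{OPT}-c\cdot x|\le N^2$ and $1/2\le s_i\le N$,

$$-N^2\le G\le N^{\mu+3}.\tag{4}$$

**LEMMA 3.3.** *If $G(x)\le\epsilon/2$, then $x$ satisfies (2).*

PROOF. The bound on $c\cdot x$ follows from $\phi_i\ge0$. We also have $\phi_i\le N^2+1$, so $y_i\le(\mu+1)(N^2+1)\le N^6=e^{\mu\gamma}$. Thus $s_i\le e^{2\gamma}$ on packing rows and $s_i\ge e^{-2\gamma}$ on covering rows. Substituting $z_i=2s_i-1$ gives the claim. □

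**LEMMA 3.4 (POTENTIAL DECREASE).** *In a calm round, $G$ decreases by at least $\frac13\sum_j|a_j-b_j|$. The sum is over the agents that switch, and is evaluated at the start of the round.*

PROOF. Primes denote values after the round. By convexity,

$$G(x)-G(x')\ge\sum_j(x'_j-x_j)(b'_j-a'_j).$$

An agent that switches on has $b_j\ge e^\alpha a_j$. Therefore

$$b'_j-a'_j\ge e^{-\alpha/4}b_j-e^{\alpha/4}a_j\ge(b_j-a_j)/3.$$

For the last inequality it suffices to check $b_j=e^\alpha a_j$, where it follows from $e^{3\alpha/4}-e^{\alpha/4}\ge\alpha/2\ge(e^\alpha-1)/3$. For an agent that switches off, exchange $a_j$ and $b_j$. □

Call agent $j$ *urgent* if $x_j=1$ and $r_j\le-\alpha$, or if $x_j=0$ and $r_j\ge2\alpha$. An urgent agent switches with probability exactly $\beta$. Let $\Gamma(x)$ be the sum of $|a_j-b_j|$ over the urgent agents.

**LEMMA 3.5.** *Every $x\in\{0,1\}^n$ satisfies*

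$$\Gamma\ge\mathrm{OPT}-c\cdot x+L\sum_i\phi_i-\epsilon/4.$$

*In particular, $\Gamma\ge G/2$ if $G\ge\epsilon/2$, and $\Gamma\ge LG/2$ if $G\ge2N^2$.*

PROOF. Let $x^*$ be a fractional optimum, and consider the term $(x_j-x_j^*)(a_j-b_j)$. For an urgent agent it is at most $|a_j-b_j|$. For any other agent it is at most

$$|x_j-x^*_j|\,(e^{2\alpha}-1)\min\{a_j,b_j\}\le3\alpha(x_j+x_j^*)\Big(\frac1N+\sum_iA_{ij}y_i\Big),$$

because one of $c_j^+$ and $c_j^-$ is zero. Sum over $j$, and use $A_ix^*\le1$ on $\mathcal P$ and $A_ix^*\ge1$ on $\mathcal C$. This gives

$$\Gamma\ge\mathrm{OPT}-c\cdot x+\sum_i\psi_i-6\alpha,\qquad
\psi_i=\begin{cases}2y_i(s_i-1-3\alpha s_i),&i\in\mathcal P,\\ 2y_i(1-s_i-3\alpha s_i),&i\in\mathcal C.\end{cases}$$

We claim that $\psi_i\ge L\phi_i-3N^{-3}$.

**Case $y_i>N^{-3}$.** A packing row has $s_i>e^{\gamma/2}$, and a covering row has $s_i<e^{-\gamma/2}$. In both cases $|s_i-1|/s_i\ge0.4\gamma$, while $3\alpha=0.15\gamma$. Hence $\psi_i\ge\gamma s_iy_i/2\ge\gamma(\mu-1)\phi_i/4\ge L\phi_i$.

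**Case $y_i\le N^{-3}$.** Here $s_iy_i\le1.1N^{-3}$. For a packing row this follows from $s_i\le e^{\gamma/2}$. For a covering row it holds because $s_i\ge e^{-\gamma/2}$ and $s_iy_i$ decreases with $s_i$. Thus $\psi_i\ge-2.5N^{-3}$ and $L\phi_i\le0.5N^{-3}$.

Since $6\alpha+3mN^{-3}\le\epsilon/4$, the first assertion follows. It implies both $\Gamma\ge G-\epsilon/4$ and $\Gamma\ge L(G-N^2)$, which give the other two. □

### 3.3 Convergence of the dynamics

Let $Y_t\in[0,1]$ be the fraction of $\Gamma(x(t))$ contributed by the urgent agents that switch in round $t$. Put $Y_t=\beta$ if there are no urgent agents. The conditional mean of $Y_t$ is always $\beta$. By Fact 3.1, except with probability $N^{-26}$,

$$\sum_{t=\tau}^{T-1}Y_t\ge14\mu-26L\ge13\mu.\tag{5}$$

Assume (5) and the conclusion of Lemma 3.2. By Lemma 3.4, $G$ does not increase between times $\tau$ and $T'$, and round $t$ lowers it by at least $Y_t\Gamma(x(t))/3$.

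Suppose that $G(x(T))>\epsilon/2$. We divide the rounds in (5) into two groups and apply Lemma 3.5 to each.

- A round that starts with $G\ge2N^2$ lowers $\ln G$ by at least $LY_t/6$. By (4), $\ln G$ falls by at most $2\mu L$ in total. These rounds contribute at most $12\mu$ to the sum.
- Any other round lowers $\ln G$ by at least $Y_t/6$. Over these rounds $\ln G$ falls by at most $\ln(4N^2/\epsilon)\le4L$. They contribute at most $24L<\mu$.

This contradicts (5). Hence $G\le\epsilon/2$ throughout $[T,T']$, and (2) holds there by Lemma 3.3.

To cover all later times, we show that $x(T')$ is frozen. A switching agent has $|a_j-b_j|\ge\alpha/N$. A calm round with a switch therefore lowers $G$ by at least $1/(480N^2)$. By (4), at most $N^6$ rounds in $[T,T')$ contain a switch.

In a state that is not frozen, a switch has probability at least $\beta/N\ge N^{-13}$. If $x(T')$ is not frozen, then no earlier state is, and these conditional probabilities sum to at least $N^7$ over $[T,T')$. By Fact 3.1, the probability that this happens with at most $N^6$ switching rounds is at most $N^{-26}$. The total failure probability is below $1/N$.

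The argument applies from every state. Repeating it over successive blocks of $T'$ rounds shows that the chain freezes with probability 1. A frozen state has $\Gamma=0$, so Lemmas 3.5 and 3.3 show that it satisfies (2). □

## 4. PROOF OF THEOREM 2.2

In this section we set

$$\eta=\frac\epsilon D,\quad\mu=\frac1\epsilon\ln\frac2\eta,\quad\lambda=1+\frac{3L}\epsilon,\quad q=\frac{2HL}\epsilon,\quad\delta=\frac\epsilon{10H^2L},$$

$$\beta=\frac{\epsilon\delta\eta}{36\mu},\qquad B=\frac{22L\mu}\delta,\qquad T=\Big\lceil\frac{8L}\beta\Big\rceil.$$

Since $\mu\le3L/\epsilon$, both $B$ and $T$ have the stated orders.

The price $p_i(z)$ is $\eta\exp(\mu(z/u_i-1+\epsilon))$, clipped to the interval $[\eta,2]$. It equals $\eta$ for $z\le(1-\epsilon)u_i$ and equals $2$ for $z\ge u_i$. We write $c_0=1-6\epsilon$ and $\nu(c)=\min\{1,(c_0/c)^\lambda\}$.

### 4.1 Preliminaries

Evaluate the circuit of agent $k$ at a positive vector $y$ as follows. Input $i$ has value $y_i$. An all gate adds the values of its children. A one-of gate whose children have values $v_l$ has value $(\sum_lv_l^{-q})^{-1/q}$. Let $C_k(y)$ be the output. This is a nested constant-elasticity function, a form familiar from market dynamics [8].

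**LEMMA 4.1.** *The function $C_k$ is non-decreasing and homogeneous of degree 1. Moreover:*

*(i) $C_k(y)\le\sum_{i\in a}y_i$ for every option $a\in S_k$.*

*(ii) The agent can sample an option that contains each resource $i$ with probability at most $(1+\epsilon)\,\partial_iC_k(y)$.*

*(iii) If every coordinate of $y$ changes by a factor within $e^{\pm\delta}$, then $\nu(C_k)\,\partial_iC_k$ changes by a factor within $e^{\pm1}$.*

PROOF. Every gate preserves monotonicity and homogeneity. The value $v$ of a one-of gate is at most each $v_l$, which gives (i).

The partial derivatives of a one-of gate are $w_l=(v/v_l)^{q+1}$. The numbers $(v/v_l)^q$ sum to 1 and there are at most $N$ of them. By convexity, $\sum_lw_l\ge N^{-1/q}$.

To sample, generate a list by choosing child $l$ with probability $w_l/\sum_{l'}w_{l'}$, independently at each visit to a one-of gate. Then take an option contained in the list. By the chain rule, $\partial_iC_k$ is the sum, over all paths from the output to input $i$, of the product of the $w_l$ along the path. The expected number of occurrences of $i$ in the list is the same sum with probabilities in place of the $w_l$. It is therefore at most $N^{H/q}\partial_iC_k=e^{\epsilon/2}\partial_iC_k$. This proves (ii).

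Under the change in (iii), every gate value changes by a factor within $e^{\pm\delta}$. So $\partial_iC_k$ changes within $e^{\pm2H(q+1)\delta}$, and $\nu(C_k)$ changes within $e^{\pm\lambda\delta}$. Finally, $(2H(q+1)+\lambda)\delta\le1$. □

Fix the state at the start of a round. Expectations in Sections 4.1 and 4.2 are conditional on this state. Let $d_i$ and $e_i$ be the numbers of agents that release and adopt resource $i$ in the round. One agent may count in both. Put

$$\theta_i=\frac{d_i}{\max\{z_i,u_i\}},\qquad y_i^+=p_i(z_i+e_i),\qquad y_i'=p_i(z_i+e_i-d_i).$$

Thus $y'$ is the next price vector, and $\mathbb E\theta_i\le\beta$.

**LEMMA 4.2.** *For every $z\ge z_i$ we have $p_i(z-d_i)\ge e^{-\mu\theta_i}p_i(z)$. With probability at least $1-N^{-10}$, every resource satisfies $\mu\theta_i\le\delta$.*

PROOF. The function $\ln p_i$ is $(\mu/u_i)$-Lipschitz, which settles the case $z\le u_i$. If $z>u_i$, then $z-d_i\ge(1-\theta_i)z\ge(1-\theta_i)u_i$ and $p_i(z)=p_i(u_i)$, so the same bound applies.

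By Fact 3.1, $d_i\le2\beta z_i+11L$ except with probability $N^{-11}$. When this bound holds, $\theta_i\le2\beta+11L/B\le\delta/\mu$. Take a union bound over $i$. □

### 4.2 The potential

Let $R_i(z)=\int_0^zp_i$ and $R=\sum_iR_i(z_i)$. We use the two functions

$$\Phi=X-R,\qquad V(y)=\sum_kV_k(y),\quad\text{where }V_k(y)=\int_{C_k(y)}^\infty\nu(c)\,dc.$$

Here $0\le V_k\le c_0\lambda/(\lambda-1)\le1$. Since $R\ge2\,\mathrm{Ov}$ and $X-\mathrm{Ov}\le\mathrm{OPT}$,

$$\Phi+\mathrm{Ov}\le X-\mathrm{Ov}\le\mathrm{OPT},\qquad X\le2\,\mathrm{OPT}-\Phi.\tag{6}$$

At the current prices, define

$$f_i=-\partial_iV=\sum_k\nu(C_k)\,\partial_iC_k,\qquad I=\sum_k\nu(C_k),$$

$$Q=\sum_if_iy_i,\qquad K=\sum_if_i\,\mathbb E[y_i^+-y_i].$$

By Euler's identity, $Q=\sum_k\nu(C_k)C_k\le n$. The quantity $K$ measures the harm done by agents that arrive together. The next two lemmas show that this harm is paid for by a decrease in $V$.

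**LEMMA 4.3.** $\ \mathbb E[\Delta\Phi]\ge\beta\big(I-X-(1+3\epsilon)(Q+K)+(1-\epsilon)\,z\cdot y\big).$

PROOF. We have $\mathbb E[\Delta X]=\beta(I-X)$. Removing the released options first, and then adding the adopted ones, gives

$$\Delta R_i\le e_iy_i^+-d_i\,p_i(z_i-d_i).$$

Agents act independently, and one agent changes a price by a factor of at most $e^{\mu/B}\le1+\epsilon$. Given that a particular agent adopts $i$, the mean of $y_i^+$ is therefore at most $(1+\epsilon)\mathbb E[y_i^+]$. By Lemma 4.1(ii),

$$\mathbb E[e_iy_i^+]\le(1+\epsilon)^2\beta f_i\,\mathbb E[y_i^+].$$

Given that a particular user of $i$ revises, the mean of $\theta_i$ is at most $\beta+1/B\le\epsilon/\mu$. By Lemma 4.2, $\mathbb E[d_i\,p_i(z_i-d_i)]\ge(1-\epsilon)\beta z_iy_i$. Sum over $i$. □

**LEMMA 4.4.** $\ \mathbb E[\Delta V]\le-\dfrac{\delta\eta}6K+3\mu\beta Q+2N^{-9}.$

PROOF. First suppose that all $\mu\theta_i\le\delta$. Put

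$$\hat y_i=\min\{y_i^+,e^\delta y_i\},\qquad\check y_i=e^{-\mu\theta_i}\hat y_i.$$

By Lemma 4.2, $y'\ge\check y$, and so $V(y')\le V(\check y)$. The segments from $y$ to $\hat y$ and from $\hat y$ to $\check y$ stay within a factor $e^{\pm\delta}$ of $y$. By Lemma 4.1(iii), $-\partial_iV$ lies between $f_i/e$ and $ef_i$ on both segments.

Since prices lie in $[\eta,2]$,

$$\hat y_i-y_i\ge\min\{y_i^+-y_i,\ \delta\eta\}\ge\frac{\delta\eta}2(y_i^+-y_i).$$

Also $\hat y_i-\check y_i\le e^\delta\mu\theta_iy_i$. Integrating along the two segments gives

$$\Delta V\le-\frac{\delta\eta}6\sum_if_i(y_i^+-y_i)+3\mu\sum_if_iy_i\theta_i.\tag{7}$$

In every outcome, the left side of (7) is at most $n$ and the right side is at least $-Q\ge-n$. So (7) can fail only by $2n$, and by Lemma 4.2 it fails with probability at most $N^{-10}$. Take expectations. □

Now put

$$\Psi=\Phi-\omega V,\qquad\omega=\frac\epsilon{3\mu}=\frac{12\beta}{\delta\eta}.$$

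**LEMMA 4.5 (POTENTIAL INCREASE).** $\ \mathbb E[\Delta\Psi]\ge\beta\big((1-12\epsilon)\mathrm{OPT}-(1-2\epsilon)\Psi\big).$

PROOF. Combine Lemmas 4.3 and 4.4. The coefficient of $K\ge0$ is $\beta(1-3\epsilon)>0$, so that term can be dropped. Since $1/(\delta\eta)\le N^6$, we have $2\omega N^{-9}\le\beta\epsilon/2$. Hence

$$\mathbb E[\Delta\Psi]/\beta\ge I-(1+4\epsilon)Q-X+(1-\epsilon)\,z\cdot y-\epsilon/2.\tag{8}$$

We claim that each agent, with $C=C_k(y)$, satisfies

$$\nu(C)\big(1-(1+4\epsilon)C\big)-\omega V_k\ge(c_0-C)^+-2N^{-3}.\tag{9}$$

If $C\le c_0$, then $\nu(C)=1$ and the left side is at least $1-5\epsilon-C$. If $C>c_0$, then $V_k=\nu(C)C/(\lambda-1)$, so the left side is at least $\nu(C)(1-(1+5\epsilon)C)$. This is non-negative for $C\le1-5\epsilon$. For larger $C$ it is at least $-2\nu(C)C$, and $\nu(C)C\le(1-\epsilon)^{\lambda-1}\le N^{-3}$. This proves (9).

Scale an optimal fractional assignment by $1-2\epsilon$, and let $g_i$ be its loads. Each agent has total weight at most 1 in this assignment. Lemma 4.1(i) therefore gives

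$$\sum_k(c_0-C_k)^+\ge(1-8\epsilon)\mathrm{OPT}-g\cdot y.\tag{10}$$

The point $g_i/(1-\epsilon)$ is at most $(1-\epsilon)u_i$, so $R_i$ has value $\eta g_i/(1-\epsilon)$ there. Convexity of $R_i$ gives

$$y_i\big((1-\epsilon)z_i-g_i\big)\ge(1-\epsilon)R_i(z_i)-\eta g_i.\tag{11}$$

Moreover, $\eta\sum_ig_i\le\eta D\cdot\mathrm{OPT}=\epsilon\,\mathrm{OPT}$. Substitute (9), (10) and (11) into (8), using $2nN^{-3}\le\epsilon/2$ and $\mathrm{OPT}\ge1$. We obtain

$$\mathbb E[\Delta\Psi]/\beta\ge(1-10\epsilon)\mathrm{OPT}+\omega V-(1-\epsilon)\Phi-\epsilon X.$$

By (6), the right side is at least $(1-12\epsilon)\mathrm{OPT}+\omega V-(1-2\epsilon)\Phi$. Since $V\ge0$, the lemma follows. □

### 4.3 Convergence of the dynamics

Let $U_t=(1-12\epsilon)\mathrm{OPT}-\Psi(t)$. Lemma 4.5 gives

$$\mathbb E[U_{t+1}]\le\big(1-(1-2\epsilon)\beta\big)\,\mathbb E[U_t].$$

In any state, $R\le2Dn$, $\omega V\le n$ and $\mathrm{OPT}\le n$. Thus $U_0\le4N^2$. For $t\ge T$ we get $\mathbb E[U_t]\le4N^2e^{-\beta t/2}\le\epsilon$, and so

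$$\mathbb E[\Phi(t)]\ge\mathbb E[\Psi(t)]\ge(1-13\epsilon)\mathrm{OPT}.$$

Both assertions of the theorem now follow from (6). □

## 5. PROOF OF THEOREM 2.3

On these instances, an agent's behavior depends only on its bit, its objective coefficient, and the number of agents that are on.

**(a)** Give every agent value 1, and let $p$ be the probability of switching on when nobody is on. With $N$ agents, the hypothesis says that $\mathrm{Bin}(N,p)$ has a median of at most $B$. Every median of this distribution is at least $\lfloor Np\rfloor$, so $p\le(B+1)/N$. With a single agent, the expected time to leave $x=0$ is $1/p$.

**(b)** Consider the values $v=(1-\epsilon)^{-2k}$, $k=0,1,\dots$, that lie in $[1,N]$. For each such $v$, choose a frozen state of the instance with $2B$ agents of value $v$. Let $\ell_v\in[(1-\epsilon)B,B]$ be the number of agents that are on. Both bits occur in this state. Hence no agent of value $v$ moves when exactly $\ell_v$ agents are on.

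Suppose that $\ell_v=\ell_{v'}$ for some $v<v'$. Take $B$ agents of each of the two values, and switch on exactly $\ell_v$ agents, all of value $v$. This state is frozen. Its value is at most $Bv<(1-\epsilon)Bv'$, a contradiction. So the $\Omega(L/\epsilon)$ integers $\ell_v$ are distinct, and $\epsilon B=\Omega(L/\epsilon)$.

**(c)** Let $\rho=N^{1/3}$. For $v<v'$, let instance $(v,v')$ consist of $B-1$ agents of cost 0 and two agents of costs $v$ and $v'$. Its optimum is $v$.

Choose frozen states of $(1,\rho)$ and $(\rho^2,\rho^3)$. If the costliest agent is on in either state, we are done. Otherwise, feasibility forces the other $B$ agents to be on in both. Consequently, when exactly $B$ agents are on, an agent of cost $\rho$ stays off, an agent of cost $\rho^2$ stays on, and any agents of cost 0 stay on. Instance $(\rho,\rho^2)$ then has a frozen state of cost $\rho^2$. □

## 6. CONCLUSIONS

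With polylogarithmic capacities and synchronous rounds, an integral solution is enough memory for fast, self-stabilizing approximation of positive programs. The agents need no fractional solution and no rounding stage.

Several questions remain open. For one-bit packing rules that freeze, the required capacity lies between $\Omega(L/\epsilon^2)$ and $O(L^3/\epsilon^2)$, and we do not know the right power of $L$. Our routing guarantee holds in expectation, for unit requests, and permits a small overload. Can agents that store one path each remove the overload altogether, or handle weighted requests with only polylogarithmic dependence on the weights? Finally, we have not analyzed either algorithm when agents read outdated loads.
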